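# WHERE ACYCLICITY IS NEEDED IN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a metrizable convex set, with more than one point, in a locally convex space, and let $T$ be an upper semicontinuous multifunction on $D$ with nonempty compact values. In this paper, we determine the regions $C\subset D$ on which it is enough for $T$ to be rationally acyclic in the existence theorem of Lin and Chu for $GVI(T,D,\phi)$. They are exactly the sets that meet every nonempty relatively open convex subset of $D$ in a rationally acyclic set. For every other region we construct a counterexample. The same condition governs Nikaidô's coincidence theorem and the Eilenberg–Montgomery theorem for compact maps. When $D$ is separable and infinite-dimensional, we also construct, for any prescribed set of characteristics, a region on which acyclicity suffices over exactly the fields of those characteristics.

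**Keywords:** variational inequality, Nikaidô's coincidence theorem, Karamardian condition, nearly convex, acyclic multifunction, homological $Z$-set, cohomological dimension.

**2020 Mathematics Subject Classification:** 47H04, 47H10, 49J40, 55M10, 55M20.

## 1. Introduction and preliminaries

In 1946, Eilenberg and Montgomery [10] showed that the convex values in Kakutani's theorem may be replaced by acyclic ones. Nikaidô [16] later gave a coincidence theorem of the same kind. Extending work of Saigal [18], Lin and Chu [14] applied such theorems to the problem

$$\mathbf{GVI}(T,D,\phi):\quad\text{find }\bar x\in D\text{ and }\bar y\in T(\bar x)\text{ with }\phi(z,\bar x,\bar y)\ge0,\ \forall\,z\in D.$$

Here $D$ is a convex subset of a real locally convex Hausdorff space $X$, and $Y$ is a Hausdorff space. The multifunction $T:D\to2^Y$ is *usco*, that is, upper semicontinuous with nonempty compact values, and $G(T)$ denotes its graph. We call $(T,\phi)$ a *Karamardian pair* if $T$ is usco, $\phi:D\times D\times Y\to\mathbb R$ is continuous, and

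(i) $\phi(x,x,y)\ge0$ for all $(x,y)\in G(T)$;

(ii) $\phi(\cdot,x,y)$ is quasiconvex for all $(x,y)\in G(T)$;

(iii) there is a nonempty compact convex $K\subset D$ such that every $(x,y)\in G(T)$ with $x\notin K$ satisfies $\phi(s,x,y)<0$ for some $s\in K$.

**The Lin–Chu Theorem** [14, Theorem 2.4]**.** *If $(T,\phi)$ is a Karamardian pair and all values of $T$ are acyclic over a fixed field, then $GVI(T,D,\phi)$ has a solution.*

The main theorem of [14] treats a nearly convex region $C$. However, it requires $T$ to be acyclic on a neighborhood $C+V$, and such a neighborhood contains $coC$. So acyclicity is still assumed on a convex set. Our purpose is to find out how far the region of acyclicity can be reduced.

Let $\mathbb F$ be a field. A space is *$\mathbb F$-acyclic* if it is nonempty and its reduced Čech cohomology over $\mathbb F$ vanishes. We say that $C\subset D$ is

- an *$\mathbb F$-test set* if $GVI(T,D,\phi)$ is solvable for every Karamardian pair such that $T(x)$ is $\mathbb F$-acyclic for all $x\in C$;
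- *$\mathbb F$-convex in $D$* if $W\cap C$ is $\mathbb F$-acyclic for every nonempty relatively open convex $W\subset D$.

Throughout, **$D$ is metrizable and has more than one point.** (Metrizability is not assumed in [14].)

Our main result is that the $\mathbb Q$-test sets are exactly the $\mathbb Q$-convex sets (Theorems 2.6 and 3.4). These include all nearly convex dense subsets of $D$. If $D$ is complete and infinite-dimensional, they also include the complements of all countable-dimensional sets. For separable infinite-dimensional $D$, we show that the test property holds or fails independently in the different characteristics (Theorem 4.2). In characteristic $p$ we do not characterize the test sets. There $\mathbb F$-convexity is sufficient, but in general it is not necessary (Proposition 4.3).

The closest earlier results allow some nonacyclic values by balancing their cohomology against the dimension of the set where they occur. For finite-dimensional balls, see Bourgin [4] and the sharp bounds of Connelly [5]. In infinite dimensions, the theory of almost acyclic maps (see [3]) uses a finite-dimensional exceptional set and values whose cohomology vanishes above a fixed degree. We put no cohomological condition on the exceptional values, and our condition on the set is necessary as well as sufficient.

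For open $C$, $\mathbb F$-convexity says that $D\setminus C$ is a homological $Z_\infty$-set over $\mathbb F$. This notion was developed by Daverman and Walsh [6] and by Banakh, Cauty and Karassev [2]. Our counterexamples borrow the idea of an acyclic resolution from cohomological dimension theory, where it is due to Edwards, Walsh, Dranishnikov and Levin; see [9, 13].

We now fix some notation. Open sets are relative to $D$. A *polytope* $P$ is the convex hull of a nonempty finite set, and $riP$ and $\partial P$ are its relative interior and boundary. Every open set containing $P$ contains an open convex set containing $P$. If $D$ is infinite-dimensional and $0\in P\subset D$, then metrizability allows us to choose

$$d_1,d_2,\ldots\in D\ \text{ linearly independent modulo } \operatorname{span}P,\qquad d_j\to0. \tag{1.1}$$

We write $H^*$ for Čech cohomology and $H_*$ for singular homology, over $\mathbb F$ unless stated otherwise. We use the following facts [19, Chapter 6].

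- On open subsets of $D$, and on pairs of them, Čech and singular cohomology agree.
- The cohomology of a subset of a metrizable space is the direct limit of that of its open neighborhoods (*tautness*).
- A closed continuous surjection between paracompact Hausdorff spaces with acyclic fibers induces an isomorphism in cohomology (*Vietoris–Begle*).

For an usco $T$ and $A\subset D$, let $G_A$ be the part of $G(T)$ over $A$. The projection $G_A\to A$ is *perfect*, that is, continuous and closed with compact fibers. Hence $G_A$ is paracompact.

In [14], acyclic values are also required to be path connected. Our existence theorems do not need this, and in all our counterexamples the values on $C$ are path connected.

## 2. Existence theorems on $GVI(T,D,\phi)$

We first relate $\mathbb F$-convexity to more familiar conditions.

**Proposition 2.1.** *If $C$ is $\mathbb F$-convex in $D$, then $H^*(O)\to H^*(O\cap C)$ is an isomorphism for every open $O$.*

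**Proof.** Let $j:O\cap C\to O$ be the inclusion. The open convex sets form a base, so $j_*\mathbb F=\mathbb F$ and $R^kj_*\mathbb F=0$ for $k>0$. Apply the Leray spectral sequence of $j$. ■

An *$\mathbb F$-link* for $C$ is a triple $(P,W,U)$ consisting of a polytope $P$ of dimension $n\ge1$, an open convex set $W\supset P$, and an open set $U$, such that

$$(W\cap C)\cup\partial P\subset U\subset W,\qquad[\partial P]\ne0\ \text{ in }\tilde H_{n-1}(U).$$

Since $W$ is contractible, the last condition is equivalent to the existence of

$$\gamma\in H^n(W,U)\ \text{ with nonzero restriction to }(P,\partial P). \tag{2.1}$$

Given a link, we can choose a closed convex symmetric neighborhood $V$ of the origin of $X$ with

$$(P+V)\cap D\subset W,\qquad(\partial P+V)\cap D\subset U. \tag{2.2}$$

**Proposition 2.2.** *The set $C$ is $\mathbb F$-convex in $D$ if and only if it has no $\mathbb F$-link. If $D$ is finite-dimensional, this is equivalent to $riD\subset C$. If $D$ is infinite-dimensional and $C$ is not $\mathbb F$-convex, then there is a link with $n\ge4$ even.*

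**Proof.** Suppose that $C$ is $\mathbb F$-convex, $W$ is nonempty open convex, and $U$ is open with $W\cap C\subset U\subset W$. Then $U$ is acyclic by Proposition 2.1, so there is no link.

Let $D$ be finite-dimensional. If $riD\subset C$, then $W\cap C$ is star-shaped about any point of $W\cap riD$, so $C$ is $\mathbb F$-convex. If $c\in riD\setminus C$, then $(P,D,D\setminus\{c\})$ is a link for any full-dimensional simplex $P\subset D$ with $c\in riP$.

Now let $D$ be infinite-dimensional, and let $W_0$ be a nonempty open convex set such that $W_0\cap C$ is not acyclic. Note that $W_0$ is infinite-dimensional too. If $W_0\cap C=\emptyset$, take a $4$-simplex $P\subset W_0$, a point $c\in riP$, and a continuous affine retraction $\pi$ of $X$ onto the affine hull of $P$. Then $(P,W_0,W_0\setminus\pi^{-1}(c))$ is a link.

Otherwise, tautness gives $k\ge0$ and an open $U_0$ with $W_0\cap C\subset U_0\subset W_0$ and $\tilde H_k(U_0)\ne0$. Put $Z:=W_0\setminus U_0$. After subdividing and straightening, a nonzero class is represented by a cycle of affine simplices. This cycle lies in a polytope $P_0\subset W_0$, which we enlarge to have even dimension $n\ge4$. A homothety of ratio close to $1$ moves the cycle, within $U_0$, into the open cell $M:=riP_0$.

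Choose an $n$-dimensional polytope $P\subset M$ with the cycle in $riP$. The cycle bounds in $riP$, so there are

$$\zeta\in H_{k+1}(riP,riP\setminus Z),\qquad\alpha\in H^{k+1}(W_0,U_0),\qquad\langle\alpha,\zeta\rangle\ne0.$$

By duality for compact pairs in the manifold $M$ [7, VIII.7.2] and excision, cap product with the fundamental class gives an isomorphism

$$H^{n-k-1}(Z\cap P,Z\cap\partial P)\cong H_{k+1}(riP,riP\setminus Z).$$

By tautness, the class corresponding to $\zeta$ extends to some $\beta\in H^{n-k-1}(O,O')$, where $O'\subset O\subset W_0$ are open neighborhoods of $Z\cap\partial P$ and $Z\cap P$, respectively. The set $J:=(Z\cap P)\setminus O'$ is compact and lies in $O\cap riP$. Let $\mu$ be the fundamental class of $O\cap riP$ along $J$. Then $\beta\frown\mu$ represents $\zeta$. Hence the class $\alpha\smile\beta\in H^n(O,(O\cap U_0)\cup O')$ satisfies

$$\langle\alpha\smile\beta,\mu\rangle=\pm\langle\alpha,\zeta\rangle\ne0.$$

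Choose an open convex $W$ with $P\subset W\subset U_0\cup O$, and put $U:=W\cap(U_0\cup O')$. Then $U\supset(W\cap C)\cup\partial P$, $P\setminus U=J$, and $W\setminus U\subset O$. By excision, $\alpha\smile\beta$ determines a class $\gamma\in H^n(W,U)$. The classes $\mu$ and $[P,\partial P]$ have the same image in $H_n(P,P\setminus J)$, so $\gamma$ satisfies (2.1). ■

For finite-dimensional $D=coC$ we thus recover Minty's almost convexity [15].

Following Halkin [11], $C$ is *finitely convex* if, for each finite $A\subset C$, the inclusion $coA\to X$ is a uniform limit of continuous maps into $C$. The virtually convex sets of Rockafellar [17] have this property. So do the nearly convex sets of [14]. Indeed, in such a set the points of $A$ can be moved arbitrarily little into one convex subset of $C$, and this motion extends affinely over a triangulation of $coA$ with vertices in $A$.

**Proposition 2.3.** *A finitely convex dense subset $C$ of $D$ is $\mathbb F$-convex for every $\mathbb F$.*

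**Proof.** Suppose that $(P,W,U)$ is a link, and take $V$ as in (2.2). Move the vertices of a triangulation of $P$ slightly into $C$, extend affinely, and apply finite convexity. This gives a continuous $h:P\to C$ with $h(x)-x\in V$. Then $h(P)\subset W\cap C\subset U$, and $h|\partial P$ is linearly homotopic in $U$ to the inclusion. So $[\partial P]=0$, a contradiction. ■

A family of pairs $(A_j,B_j)$ of disjoint closed sets in a compactum is *essential* if any continuous functions $v_j$ with $v_j=-1$ on $A_j$ and $v_j=1$ on $B_j$ have a common zero. An essential family of $r$ pairs forces dimension at least $r$. A compactum with no infinite essential family is *weakly infinite-dimensional*. Every countable-dimensional compactum is of this kind.

The next result is a variant of known results on complements of compacta in the Hilbert cube [1, 6].

**Proposition 2.4.** *Let $D$ be infinite-dimensional. Then $C$ is $\mathbb F$-convex for every $\mathbb F$ in each of the following cases:*

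(a) *the compact subsets of $D\setminus C$ have bounded dimension;*

(b) *$D$ is complete, and all compact subsets of $D\setminus C$ are weakly infinite-dimensional.*

**Proof.** Suppose that $(P,W,U)$ is a link. We may assume $0\in P$. Take $d_j,\gamma,V$ as in (1.1), (2.1), (2.2). Choose $f_j\in X^*$ vanishing on $P$ and on $d_1,\dots,d_{j-1}$, with $f_j(d_j)=1$. Choose $0<\epsilon_j\le2^{-j}$ decreasing so fast that

$$\epsilon_j(d_j-P)\subset2^{-j}V,\qquad\sum_{i>j}\epsilon_i|f_j(d_i)|\le\epsilon_j/3.$$

With $I=[0,1]$, the formula $\psi(x,t):=x+\sum_j\epsilon_jt_j(d_j-x)$ maps $(P\times I^r,\partial P\times I^r)$ into $(W,U)$. It sends the faces $t_j=0$ and $t_j=1$ into $A_j:=\{f_j\le\epsilon_j/3\}$ and $B_j:=\{f_j\ge2\epsilon_j/3\}$, respectively.

We claim that the pairs $(A_j,B_j)$, $j\le r$, are essential on the compactum $Z_r:=\psi(P\times I^r)\setminus U\subset D\setminus C$. If not, Tietze's theorem gives a continuous $v:D\to\mathbb R^r$ with no zero on $Z_r$, such that $v_j=-1$ on $A_j$ and $v_j=1$ on $B_j$.

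Through $\psi^*\gamma$, a generator of $H^n(P\times I^r,\partial P\times I^r)$ lifts to cohomology relative to $\psi^{-1}(U)$. As a map $(P\times I^r,P\times\partial I^r)\to(\mathbb R^r,\mathbb R^r\setminus\{0\})$, $v\psi$ is linearly homotopic to $(2t_j-1)_j$. So a generator of $H^r(P\times I^r,P\times\partial I^r)$ lifts to cohomology relative to $\{v\psi\ne0\}$. These two open sets cover $P\times I^r$, so the product of the generators vanishes. This contradicts the Künneth formula.

Thus $\dim Z_r\ge r$ for all $r$, contrary to (a). If $D$ is complete, the series for $\psi$ converges uniformly on $P\times I^\infty$. The compactum $Z_\infty\subset D\setminus C$ contains all $Z_r$. By compactness the whole family is essential on it, contrary to (b). ■

In the next lemma the polytope $P$ may be disjoint from $C$.

**Lemma 2.5.** *Let $C$ be $\mathbb F$-convex in $D$, let $T$ be usco with $\mathbb F$-acyclic values on $C$, and let $\phi$ be continuous and satisfy* (i) *and* (ii)*. Then $GVI(T,P,\phi)$ is solvable for every polytope $P\subset D$.*

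**Proof.** Suppose not. By (i), $n:=\dim P\ge1$. We may assume $0\in riP$. Let $\pi$ be a continuous linear projection onto $E:=\operatorname{span}P$.

Since $G_P$ is compact, there are $z_1,\dots,z_r\in riP$ such that the functions $\theta_i(x,y):=\max\{0,-\phi(z_i,x,y)\}$ have positive sum on $G_P$. Wherever the sum is positive on $G(T)$, put

$$\theta:=\sum_i\theta_iz_i\Big/\sum_i\theta_i\ \in B:=co\{z_1,\dots,z_r\}\subset riP.$$

By (ii), $\phi(\theta(x,y),x,y)<0$, so $\theta(x,y)\ne x$ by (i). Therefore $g(x,y):=\pi(x)-\theta(x,y)$ is defined and nonzero near $G_P$. Since $G(T)\to D$ is closed, there is an open convex $W\supset P$ such that $g$ maps $G_W$ into $E\setminus\{0\}$.

Let $O:=\{x\in W;\ \pi(x)\notin B\}$, and define $u:O\to E\setminus\{0\}$ by $u(x):=\pi(x)-z_1$. On $G_O$, the map $g$ is linearly homotopic in $E\setminus\{0\}$ to $(x,y)\mapsto u(x)$. Let $\omega$ generate $\tilde H^{n-1}(E\setminus\{0\})$. The Vietoris–Begle theorem, applied over $W\cap C$ and over $O\cap C$, shows that

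$$u^*\omega|_{O\cap C}\ \text{ extends to a class on }W\cap C. \tag{2.3}$$

Since $W\cap C$ is acyclic, $u^*\omega$ vanishes on $O\cap C$. By Proposition 2.1 it vanishes on $O$. This is impossible, because $\partial P\subset O$ and $u|\partial P$ is a homotopy equivalence onto $E\setminus\{0\}$. ■

**Theorem 2.6.** *If $C$ is $\mathbb F$-convex in $D$, then the following hold.*

(a) *$C$ is an $\mathbb F$-test set.*

(b) *Let $M$ be a Hausdorff space and $\tau:M\to D$ a perfect surjection whose fibers over $C$ are $\mathbb F$-acyclic. Then every continuous map $\sigma$ of $M$ into a compact subset of $D$ agrees with $\tau$ at some point.*

(c) *Every usco $\Gamma:D\to2^D$ with range in a compact subset of $D$ and with $\mathbb F$-acyclic values on $C$ has a fixed point.*

**Proof.** (a) We use the compactness argument of [14]. Let $A\subset D$ be finite and $L:=co(K\cup A)$. By Lemma 2.5, the compact sets $\{p\in G_L;\ \phi(z,p)\ge0\}$, $z\in L$, have the finite intersection property. So they have a common point, which lies in $G_K$ by (iii). Thus the compact sets $\{p\in G_K;\ \phi(z,p)\ge0\}$, $z\in D$, also have the finite intersection property. Any common point is a solution.

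(b) Given a continuous seminorm $\rho$, choose a polytope $P\subset D$ within $\rho$-distance $1$ of every point of $\sigma(M)$. Apply Lemma 2.5 to $T=\tau^{-1}$ and

$$\phi(z,x,y)=\rho(z-\sigma(y))-\rho(x-\sigma(y)).$$

We get $y_\rho\in M$ with $\rho(\tau(y_\rho)-\sigma(y_\rho))\le1$. Along a subnet, $\sigma(y_\rho)$ and $\tau(y_\rho)$ converge to the same point of $D$. Since $\tau$ is perfect, this subnet has a cluster point in $M$, and $\sigma$ and $\tau$ agree there.

(c) Apply (b) to the two projections of $G(\Gamma)$. ■

**Remark.** Let $C$ be finitely convex with $coC$ metrizable. Then $C$ is dense in $D=coC$, and the $V_0$-Karamardian condition of [14] gives (iii) with $K\subset C$. So the conclusion of [14, Theorem 2.3] holds when $T$ is usco on $coC$ and acyclic only on $C$ itself.

Also, by Proposition 2.4, an usco self-map of the Hilbert cube has a fixed point as soon as its values are $\mathbb F$-acyclic outside a countable-dimensional set.

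## 3. Nonexistence theorems on $GVI(T,D,\phi)$

In this section we show that, over $\mathbb Q$, Theorem 2.6 extends to no other region. A link gives only a cohomological retraction of $U$ onto $\partial P$. The first two lemmas turn it into a multifunction with acyclic values.

They use two theorems of Serre [19, Chapter 9]. First, $\pi_i(S^m)$ is finite for odd $m$ and $i>m$. Second, for a simply connected space, the rational Hurewicz map is an isomorphism in the lowest degree where reduced rational homology is nonzero.

**Lemma 3.1.** *Let $\Phi$ be a simply connected space whose homotopy groups are torsion. Every map from a finite simplicial complex $A$ to $\Phi$ extends over some finite $\mathbb Q$-acyclic complex containing $A$ as a full subcomplex.*

**Proof.** First attach the cone over the $1$-skeleton of $A$ (a point, if $A=\emptyset$). The map extends, and the new complex $A'$ is simply connected.

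Suppose that $k\ge2$ is least with $H_k(A';\mathbb Q)\ne0$. This group has a basis represented by maps $S^k\to A'$. Replace them by nonzero multiples that become null-homotopic in $\Phi$, and attach $(k+1)$-cells along these, using simplicial mapping cones [12, Section 2.C]. The map to $\Phi$ extends. The group $H_k(\cdot\,;\mathbb Q)$ is killed, and the other rational homology groups are unchanged.

After finitely many steps the complex is $\mathbb Q$-acyclic. A subdivision relative to $A$ makes $A$ full. ■

Fix an odd $m\ge3$. Let $N$ be the mapping telescope of maps $S^m\to S^m\to\cdots$ of degrees $2,3,4,\dots$, and let $S$ be its first sphere. Then $N$ is a $K(\mathbb Q,m)$, and $S\subset N$ induces $\mathbb Z\subset\mathbb Q$ on $\pi_m$. We realize $N$ as a countable locally finite simplicial complex with subcomplex $S$, so that no simplex of $S$ contains two antipodal points.

**Lemma 3.2.** *There exist a countable locally finite simplicial complex $Y$, a continuous $g:Y\to S$, and an usco $R:N\to2^Y$ whose values are finite $\mathbb Q$-acyclic subcomplexes, such that*

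$$-x\notin g(R(x)),\quad\forall\,x\in S.$$

**Proof.** For a simplex $\Delta$ of $N$, let $\Phi_\Delta$ be the space of paths in $N$ that start in $\Delta$ and end in $S$. It is homotopy equivalent to the homotopy fiber of $S\subset N$. Its homotopy groups are $\mathbb Q/\mathbb Z$ in degree $m-1\ge2$, the finite groups $\pi_i(S^m)$ in degrees $i>m$, and zero otherwise. So Lemma 3.1 applies to it.

By induction on $\dim\Delta$, we define finite $\mathbb Q$-acyclic complexes $Y(\Delta)$, increasing with $\Delta$, and compatible maps $\ell:Y(\Delta)\to\Phi_\Delta$. If $\Delta\subset S$, let $Y(\Delta):=\Delta$, and let $\ell$ assign constant paths. Otherwise, $\ell$ already maps the union of the $Y(\Delta')$, over the proper faces $\Delta'$ of $\Delta$, into $\Phi_\Delta$. Extend it by Lemma 3.1, using new vertices, and call the resulting complex $Y(\Delta)$.

Put $Y:=\bigcup_\Delta Y(\Delta)$. A vertex created for $\Delta'$ belongs to $Y(\Delta)$ only if $\Delta\supset\Delta'$, so $Y$ is locally finite. Let $g(y)$ be the endpoint of the path $\ell(y)$.

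For $x\in N$, let $\Delta(x)$ be the simplex spanned by the vertices at which the barycentric coordinates of $x$ are largest. Put $R(x):=Y(\Delta(x))$. For $x'$ near $x$ we have $\Delta(x')\subset\Delta(x)$, so $R$ is usco. If $x\in S$, then $g(R(x))=\Delta(x)$ lies in a simplex of $S$ containing $x$, and hence misses $-x$. ■

**Lemma 3.3.** *Let $K\subset D$ be compact, and let $\Gamma:D\to2^K$ be usco without fixed points. Then some continuous seminorm $\rho$ satisfies $\rho(x-s)\ge3$ for all $(x,s)\in G(\Gamma)$.*

**Proof.** Otherwise $x_i-s_i\to0$ for some net in $G(\Gamma)$. A subnet converges to a point $(s,s)$ with $s\in K$. Since $G(\Gamma)$ is closed, $s$ is a fixed point. ■

We can now construct the counterexamples.

**Theorem 3.4.** *Suppose that $C$ is not $\mathbb Q$-convex in $D$. Then there is an usco $\Gamma:D\to2^D$, with range in a compact subset of $D$, such that*

(a) *for each $x\in C$, $\Gamma(x)$ is homeomorphic to a finite $\mathbb Q$-acyclic polyhedron;*

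(b) *$\Gamma$ has no fixed point;*

(c) *for some continuous seminorm $\rho$ and $\phi(z,x,y):=\rho(z-y)-\rho(x-y)$, the pair $(\Gamma,\phi)$ is a Karamardian pair, with finite-dimensional $K$, and $GVI(\Gamma,D,\phi)$ has no solution.*

**Proof.** *Case 1. $D$ is finite-dimensional.* By Proposition 2.2 we may assume $0\in riD\setminus C$. Choose $\rho$ to be Euclidean on $\operatorname{span}D$, with closed unit ball $K\subset D$ in that subspace. Let $\Gamma(x):=\{-x/\rho(x)\}$ for $x\ne0$, and $\Gamma(0):=\partial K$. Then $\phi(y,x,y)<0$ on $G(\Gamma)$, and all the assertions follow.

*Case 2. $D$ is infinite-dimensional.* Take a $\mathbb Q$-link $(P,W,U)$ with $m:=\dim P-1\ge3$ odd, and assume $0\in riP$. Take $Y,g,R$ from Lemma 3.2, and fix a homeomorphism $\kappa:\partial P\to S$.

The restriction $H^m(U;\mathbb Q)\to H^m(\partial P;\mathbb Q)$ is onto, and $N$ is an ANR of type $K(\mathbb Q,m)$. By homotopy extension, $\kappa$ extends to a continuous $f:U\to N$. Define $h:Y\to\partial P$ by $h(y):=\kappa^{-1}(-g(y))$. Then

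$$x\notin h(R(f(x))),\quad\forall\,x\in\partial P. \tag{3.1}$$

Choose a continuous $\lambda:D\to[0,1]$ equal to $1$ on $P$ and to $0$ outside $W$. Let $e:Y\to D$ be any continuous map for which $L_e:=e(Y)\cup\partial P$ is compact, and put

$$\Gamma_e(x):=\begin{cases}\lambda(x)\,e(R(f(x))),&x\in U,\\ \lambda(x)\,L_e,&x\in D\setminus U.\end{cases}$$

Since $U$ is open, $\Gamma_e$ is usco. Its range lies in the compact set $[0,1]L_e\subset D$.

Consider first $e=h$. The values of $\Gamma_h$ lie in $P$, and $\lambda=1$ on $P$. So a fixed point would lie in $\partial P\subset U$, contrary to (3.1). By Lemma 3.3, there is a continuous seminorm $\rho$ with

$$\rho(x-s)\ge3,\quad\forall\,(x,s)\in G(\Gamma_h). \tag{3.2}$$

We now perturb $h$ to an injection. Let $t_1,t_2,\dots$ be the barycentric coordinates of $Y$, and take $d_j$ as in (1.1). Choose $\epsilon_j\in(0,1)$ tending to $0$, with $\rho\le1$ on $\epsilon_j(d_j-P)$. Put

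$$e(y):=\sum_jt_j(y)\big((1-\epsilon_j)h(y)+\epsilon_jd_j\big)\in D.$$

The sum is locally finite, so $e$ is continuous. It is injective, since $e(y)$ modulo $\operatorname{span}P$ determines every $t_j(y)$. Also $\rho(e(y)-h(y))\le1$. As $y$ leaves every finite subcomplex, $e(y)-h(y)\to0$, so $L_e$ is compact.

Let $\Gamma:=\Gamma_e$. If $x\in C$ and $\lambda(x)>0$, then $x\in W\cap C\subset U$, and $\Gamma(x)$ is homeomorphic to $R(f(x))$. If $\lambda(x)=0$, then $\Gamma(x)=\{0\}$. This proves (a).

For each $(x,y)\in G(\Gamma)$ there is $s\in\Gamma_h(x)\subset P$ with $\rho(s-y)\le1$. By (3.2), $\rho(x-y)\ge2$, which proves (b). Moreover $\phi(s,x,y)\le-1$. So (iii) holds with $K=P$, and no point of $G(\Gamma)$ is a solution. Conditions (i) and (ii) are clear, which proves (c). ■

Together with Theorem 2.6, this gives the characterization.

**Corollary 3.5.** *For $\mathbb F=\mathbb Q$, each of the statements* (a), (b), (c) *of Theorem 2.6 holds if and only if $C$ is $\mathbb Q$-convex in $D$.*

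**Remark.** If $D$ is closed in a Hilbert space, the failure already occurs for the usual variational inequality, where $\phi(z,x,y)=\langle z-x,y\rangle$. Take $T(x):=x-\Gamma(x)$, and let $K$ be the closed convex hull of the range of $\Gamma$. For $s\in\Gamma(x)$ we then have $\phi(s,x,x-s)=-\|x-s\|^2<0$.

## 4. Dependence on the coefficient field

The regions of [14] behave in the same way over all fields. We show that general test sets do not. Acyclicity of a compact space depends only on the characteristic of the field, so it suffices to consider the prime fields $\mathbb F_q$, with $\mathbb F_0=\mathbb Q$.

The cohomological dimension $\dim_{\mathbb F}Z$ is the supremum of the $k$ such that $H^k(Z,A;\mathbb F)\ne0$ for some closed $A\subset Z$. We need two known results.

- For each characteristic $q$ and each $n\ge2$, there is an $n$-dimensional metrizable compactum $\Xi$ with $\dim_{\mathbb F_q}\Xi=n$ and $\dim_{\mathbb F_r}\Xi=1$ for all $r\ne q$. These are among Dranishnikov's fundamental compacta; see [8] and [9, Section 5].
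- If a metrizable space is a countable union of compacta with $\dim_{\mathbb F}\le1$, then it has $\dim_{\mathbb F}\le1$ [9, Theorem 1.5].

**Lemma 4.1.** *Let $D$ be separable and infinite-dimensional, and let $\Pi$ be a set of characteristics. There is a dense $\sigma$-compact $C\subset D$ that is $\mathbb F_q$-convex for all $q\in\Pi$ and has $\dim_{\mathbb F_r}C\le1$ for all $r\notin\Pi$.*

**Proof.** Fix $q\in\Pi$ and $n\ge2$, and take $\Xi$ as above. A nonzero relative class of degree $n$ on $\Xi$ is pulled back by a map $\nu$ to a finite $n$-dimensional nerve. Hence the elementary cocycle of some $n$-simplex $\Delta$ has nonzero pullback. Put $\Xi_{q,n}:=\nu^{-1}(\Delta)$ and $A_{q,n}:=\nu^{-1}(\partial\Delta)$. By excision,

$$\nu^*:H^n(\Delta,\partial\Delta;\mathbb F_q)\to H^n(\Xi_{q,n},A_{q,n};\mathbb F_q)\ \text{ is injective}. \tag{4.1}$$

The space of embeddings $\Xi_{q,n}\to D$ is separable in the uniform topology, so we can choose a countable dense family in it. Let $C$ be the union of the images of the chosen embeddings, over all $q\in\Pi$ and $n\ge2$, together with a countable dense subset of $D$. The countable union theorem gives $\dim_{\mathbb F_r}C\le1$ for $r\notin\Pi$.

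Suppose that $C$ is not $\mathbb F_q$-convex for some $q\in\Pi$. Take an $\mathbb F_q$-link $(P,W,U)$ with $n\ge4$, assume $0\in P$, and take $d_j,\gamma,V$ as before. Identify $(\Delta,\partial\Delta)$ with $(P,\partial P)$ by a homeomorphism. If $(t_j)$ embeds $\Xi_{q,n}$ in $I^{2n+1}$, then the maps

$$(1-\epsilon)\nu+\frac{\epsilon}{2n+1}\sum_{j=1}^{2n+1}t_jd_j,\qquad0<\epsilon<1,$$

are embeddings into $D$ that converge uniformly to $\nu$ as $\epsilon\to0$. So for one of the chosen embeddings $\iota$, the difference $\iota-\nu$ takes values in $V$.

By (2.2), $\iota$ and $\nu$ are homotopic as maps $(\Xi_{q,n},A_{q,n})\to(W,U)$. The image of $\iota$ lies in $W\cap C\subset U$, so $\nu^*\gamma=\iota^*\gamma=0$. This contradicts (2.1) and (4.1). ■

**Theorem 4.2.** *Let $D$ be separable and infinite-dimensional, and let $\Pi$ be any subset of $\{0\}\cup\{\text{primes}\}$. There is a dense $\sigma$-compact $C\subset D$ that is an $\mathbb F$-test set if and only if the characteristic of $\mathbb F$ belongs to $\Pi$.*

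**Proof.** Take $C$ from Lemma 4.1. By Theorem 2.6, it is a test set in every characteristic of $\Pi$. Let $r\notin\Pi$.

After a translation, we can identify a three-dimensional subspace of $X$ with $\mathbb C\times\mathbb R$ so that its Euclidean unit ball $B$ lies in $D$. Let $x\mapsto(w(x),t(x))$ be a continuous linear projection onto this subspace, and put $A:=\{x\in C;\ |w(x)|\ge1/2\}$. Then

$$H^2(C,A;\mathbb F_r)=0. \tag{4.2}$$

*Case 1. $r=0$.* If $C$ were $\mathbb Q$-convex, then $H^1(C;\mathbb Q)=0$, and (4.2) would give $H^1(A;\mathbb Q)=0$. But $w/|w|$ defines a nonzero class on $O:=\{x\in D;\ |w(x)|>1/2\}$. By Proposition 2.1 this class would remain nonzero on $O\cap C\subset A$, a contradiction. So Theorem 3.4 applies.

*Case 2. $r=p$ is prime.* By (4.2) and the coefficient sequence of $0\to\mathbb Z\to\mathbb Z\to\mathbb F_p\to0$, the group $H^2(C,A;\mathbb Z)$ is $p$-divisible. This group classifies the pairs $(L,s)$, where $L$ is a Hermitian line bundle on $C$ and $s$ is a unit section over $A$. Addition corresponds to tensor product. Starting from the trivial bundle $L_0$ with $s_0=w/|w|$, we can therefore choose pairs $(L_k,s_k)$ and isomorphisms

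$$(L_{k+1},s_{k+1})^{\otimes p}\cong(L_k,s_k).$$

Let $\Lambda$ be the inverse limit of the unit circle bundles of the $L_k$ under the $p$-th power maps. It is separable and metrizable, and $\Lambda\to C$ is perfect. Each fiber is a $p$-adic solenoid. It is $\mathbb F_p$-acyclic, because the bonding maps vanish on $H^1(S^1;\mathbb F_p)$. The $s_k$ define a section $s:A\to\Lambda$. The zeroth coordinate defines $g:\Lambda\to S^1$, with $g\circ s=w/|w|$.

For $x\in C$, let $R(x):=\{s(x)\}$ if $|w(x)|>1/2$, and let $R(x)$ be the whole fiber otherwise. This is an usco on $C$. Take a metrizable compactification $Y_0$ of $\Lambda$ to which $g$ extends, and close the graph of $R$ in $D\times Y_0$. Since $C$ is dense, we obtain an usco $R$ on $D$, with unchanged values on $C$. By continuity,

$$g=w(x)/|w(x)|\ \text{ on }R(x)\quad\text{whenever }|w(x)|>1/2. \tag{4.3}$$

To get path connected values, let $Y$ be the suspension of $Y_0$, written as a quotient of $Y_0\times[-1,1]$. Put $J(x):=[-1,1]$ if $|t(x)|\le1/2$, and $J(x):=\{\operatorname{sign}t(x)\}$ otherwise. Let $T(x)$ be the image of $R(x)\times J(x)$ in $Y$. Then $T$ is usco. For $x\in C$, its value is a point, an arc, or a suspended solenoid, and so is path connected and $\mathbb F_p$-acyclic.

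Define $h:Y\to\partial B$ by $h[y,a]:=-(\sqrt{1-a^2}\,g(y),a)$. Suppose that $x\in h(T(x))$, so that $x\in\partial B$. If $|t(x)|>1/2$, then $t(x)=-\operatorname{sign}t(x)$, which is absurd. Otherwise $|w(x)|>1/2$, and (4.3) makes $w(x)$ a nonpositive multiple of itself, which is also absurd.

So $h\circ T$ has no fixed point. With $\rho$ from Lemma 3.3, put

$$\phi(z,x,y):=\rho(z-h(y))-\rho(x-h(y)).$$

Then $\phi(h(y),x,y)<0$ on $G(T)$. Hence $(T,\phi)$ is a Karamardian pair with $K=B$, and it has no solution. ■

Finally, we show that Corollary 3.5 is special to characteristic zero.

**Proposition 4.3.** *An open $\mathbb Q$-convex subset of $D$ is a test set over every field. If $D$ is separable and infinite-dimensional, then for each prime $p$ some such set is not $\mathbb F_p$-convex.*

**Proof.** Let $C$ be open and $\mathbb Q$-convex, and let $T$ be $\mathbb F_p$-acyclic on $C$. It suffices to prove Lemma 2.5 in this situation, and we keep the notation of its proof. The values of $T$ on $C$ are acyclic over $\mathbb Z/p^k$ for every $k$, so (2.3) holds with these coefficients.

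The sets $O\cap C$ and $W\cap C$ are open, so Proposition 2.1 over $\mathbb Q$ applies to their singular homology. After clearing denominators, we get an integral cycle in $O\cap C$ that bounds in $W\cap C$ and on which $u$ has degree $d\ne0$. Evaluating (2.3) on this cycle gives $p^k\mid d$ for all $k$, a contradiction.

Next take $C$ from Lemma 4.1 with $\Pi=\{0\}$, and take $w,A,O$ as in the proof of Theorem 4.2. Every open $U\supset C$ is $\mathbb Q$-convex, since a link for $U$ is a link for $C$. Suppose that all these sets were $\mathbb F_p$-convex. Then tautness gives $H^1(C;\mathbb F_p)=0$, so $H^1(A;\mathbb F_p)=0$ by (4.2).

By tautness again, the class of $w/|w|$ over $\mathbb F_p$ vanishes on a relatively open neighborhood $A'$ of $A$ in $\{x\in D;\ |w(x)|\ge1/2\}$. The set $U:=A'\cup\{x\in D;\ |w(x)|<1/2\}$ is open and contains $C$. The class vanishes on $O\cap U$ but not on $O$, contrary to Proposition 2.1. ■
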